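# The number of constraints needed by Maximum Entropy models of spiking networks with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ spiking neurons has about $N^2$ parameters, while its exact Maximum Entropy potential can have exponentially many terms. We determine how many constraints an accurate approximation needs. The networks are stationary, with Gaussian noise, bounded stimuli and a fixed finite memory. If the synaptic inputs have sub-Gaussian fluctuations, interactions of degree at most $k$ miss at most $Ce^{-c\sqrt k}$ nats per neuron and time bin. Conversely, perturb any synaptic matrix of bounded norm by Gaussian weights of variance $\delta^2/N$, with $\delta>0$ fixed. For $k\le c\log^2N$, any $N^k$ observables of bounded range, chosen independently of the perturbation, then miss at least $e^{-C\sqrt k}$ nats per neuron and bin with high probability. Hence the shortest list of bounded-range constraints that describes every network with bounded synaptic norm and sub-Gaussian inputs within $\varepsilon$ nats per neuron and bin has length $N^{\Theta(\log^2(1/\varepsilon))}$. This holds for small $\varepsilon$, down to any fixed inverse power of $N$.

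## I. INTRODUCTION

A population of neurons observed over a few time bins has far more possible responses than an experiment can sample. Its statistics must therefore be described by a limited list of averages, which the Maximum Entropy principle (MaxEnt) turns into a probability distribution. Lists in use include rates and pairwise coincidences [2], delayed pairs [3], selected higher-order events [4], the population spike count [5] and random nonlinear projections [6]. The information that a list misses is the excess of the entropy of the model over the true entropy [7].

Neuron models allow this quantity to be studied exactly. Cofré and Cessac [1] converted the transition probabilities of a spiking network into a canonical MaxEnt potential. They argued that, for generic weights, $O(N^2)$ synapses produce exponentially many nonzero coefficients. They left open whether the terms of high degree matter, and whether specially arranged synapses could make most terms negligible.

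Earlier results treat other regimes. Roudi, Nirenberg and Latham [8] computed the error of pairwise models when the population emits much less than one spike per bin, and showed that this does not extrapolate to large $N$. Small circuits were examined in [9], and coefficients that vanish because of sparse wiring in [10]. Cessac [11] controlled the truncation of memory. Exponential families that approximate *all* distributions on a finite set were studied in [12]. We know of no earlier matching bounds on the number of constraints needed for large spiking networks.

We address three questions.

***Question 1:*** *How fast does the missing information per neuron decrease with the degree of the interactions, uniformly in the size of the network?*

***Question 2:*** *Can other observables, a sparse selection of monomials, or well-tuned synapses do substantially better?*

***Question 3:*** *Where, between $N^2$ and an exponential of $N$, is the number of constraints that is really needed?*

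For networks with Gaussian noise, finite memory and sub-Gaussian inputs, the missing information is at most a stretched exponential of the degree (Theorem 1). Only the constants in this law can be improved by another predetermined list of comparable length and bounded range. This holds around every synaptic matrix of bounded norm, once the weights carry a small Gaussian imprecision (Theorem 2). The lower bound needs no weak coupling, no mixing estimate and no bound on the Lagrange multipliers. Together the two results answer Question 3 (Theorem 3).

Several ingredients come from elsewhere. One-sided polynomial approximation is a standard tool for moment matching [13], and the rate $e^{-c\sqrt k}$ for functions analytic in a strip goes back to Hille [14]. Dimension counting shows that a fixed linear space cannot approximate a random neuron [15]. Auxiliary Gaussian variables decompose spin systems into product measures [16], and nearly correct moments can be made exact by a small correction [17]. Perturbing an arbitrary instance at random is the idea of smoothed analysis [18]. The main new step raises the entropy of a stationary recurrent network by an amount proportional to $N$, while keeping an arbitrary prescribed list of averages exactly fixed.

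Section II gives the definitions and the two main statements. Section III contains their proofs. Section IV applies them to Integrate and Fire networks. Section V answers Question 3 and lists what remains open.

## II. SETTING

Let $\omega_i(n)\in\{0,1\}$ indicate a spike of neuron $i$ in bin $n$. An *observable*, or *potential*, of range $R$ is any real function of $R$ consecutive patterns $\omega(n)$. A *monomial* of degree $r$ is a product of $r$ spike variables. We write $\mathcal E_k$ for the space of finite linear combinations of monomials of degree at most $k$, with no restriction on the range. Logarithms are natural and $\|W\|$ is the operator norm. The positive constants $c,C$ may change from line to line.

### Missing information

Let $\mu$ be the stationary law of the network and $\mathcal S[\mu]$ its entropy rate. The free energy of a potential $H$ is
$$\mathcal P[H]=\lim_{T\to\infty}\frac1T\log\sum_{\omega(0),\dots,\omega(T-1)}e^{H_T},$$
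where $H_T$ is the sum of the translates of $H$ that fit in the block. Put
$$\Delta(H)=\mathcal P[H]-\mu[H]-\mathcal S[\mu]\ \ge 0. \tag{1}$$
This is the Kullback–Leibler divergence rate of $\mu$ from the Gibbs distribution of $H$. When $H$ is the MaxEnt potential fitted to a list of observables, it minimizes $\Delta$ over their span, and $\Delta(H)$ is its excess entropy rate.

### Networks

Fix a memory depth $D\ge1$. The synaptic input of neuron $i$ is $z_i(n)=\sum_jW_{ij}\omega_j(n)$. Its drive is
$$u_i(n)=a_i(h)+\sum_{s=1}^D\kappa_s(h)\,z_i(n-s), \tag{2}$$
where $h=(\omega_i(n-D),\dots,\omega_i(n-1))$ is its own history. Given the past, the neurons fire independently with probabilities $\Phi(u_i(n))$, where $\Phi$ is the standard normal distribution function.

The functions $a_i$ contain the stimuli, and the dependence on $h$ allows reset and refractoriness. We always assume
$$|a_i(h)|\le M,\qquad |\kappa_s(h)|\le M,\qquad \kappa_D(0)\ne0,$$
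where $0$ denotes the silent history.

All firing probabilities lie in $(0,1)$, so $\mu$ is unique. With $\ell=\log\Phi$, the normalized potential is
$$\phi=\sum_{i=1}^N\ell\big((2\omega_i(D)-1)\,u_i(D)\big).$$
It satisfies $\mathcal P[\phi]=0$ and $\mathcal S[\mu]=-\mu[\phi]$.

We say that the inputs are *$\sigma$-sub-Gaussian* if
$$\mu\big[e^{t(z_i-\mu[z_i])}\big]\le e^{\sigma^2t^2/2}\qquad\text{for all $i$ and all real $t$.} \tag{3}$$
By Hoeffding's lemma, (3) holds if the rows of $W$ have bounded $\ell^1$ norm. It also holds if they have bounded $\ell^2$ norm and the presynaptic neurons are independent. Section IV proves it for a class of dense recurrent networks.

### The two bounds

**Theorem 1.** *If (3) holds, then for every $k\ge1$ there is a potential $H\in\mathcal E_k$ of range $D+1$ with*
$$\Delta(H)\le CNe^{-c\sqrt k}.$$
*The constants depend only on $D,M,\sigma$.*

For the converse, let $I_1=\{1,\dots,\lfloor N/2\rfloor\}$ and let $I_2$ contain the other neurons. Consider
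$$W=W^0+\frac{\delta}{\sqrt N}\,G,\qquad \|W^0\|\le M. \tag{4}$$
Here $W^0$ is arbitrary and deterministic. The entries $G_{ij}$ with $i\in I_2$, $j\in I_1$ are independent standard normal variables, and the others vanish. A perturbation of all the entries reduces to this case by conditioning on those outside the block and enlarging $M$.

**Theorem 2.** *Fix $D$, $M$, $\kappa_D(0)$, $\delta>0$ and a range $R$. There are $c,C,N_0$, depending only on these quantities, such that the following holds for the network (4) when $N\ge N_0$.*

*(a) Let $1\le k\le c\log^2N$. Let $\mathcal F$ be any list of at most $N^k$ observables of range $R$, not depending on $G$. With probability at least $1-2e^{-N}$,*
$$\Delta(H)\ge Ne^{-C\sqrt k}\qquad\text{for all }H\in\operatorname{span}\mathcal F+\mathcal E_k .$$

*(b) Let $2\le d\le\exp(c\log^2N)$. With probability at least $1-2e^{-N}$, every linear combination $H$ of at most $d$ monomials of range $R$ satisfies*
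$$\Delta(H)\ge Ne^{-C\sqrt{\log d}}.$$

*Each conclusion holds simultaneously for all stimuli with $|a_i|\le M$.*

In (a), the list may depend on $W^0$ and the coefficients of $H$ may depend on $W$. In (b), the monomials themselves may be selected with full knowledge of $W$, and may have any degree.

## III. METHOD

Both bounds come from the complex analysis of $\Phi$. It has no zeros near the real axis, which gives Theorem 1. It has a zero somewhere, which gives Theorem 2.

### The firing function in the complex plane

**Lemma 1.** *For some $\tau>0$, the function $\ell$ is holomorphic near the strip $|\operatorname{Im}u|\le\tau$, and $\ell''$ is bounded in that strip. In particular, $\ell^{(4)}$ is bounded on $\mathbb R$. Moreover, $\Phi$ has a complex zero $u_*$.*

*Proof.* Uniformly for $|\operatorname{Im}u|\le1$, we have $\Phi(u)\to1$ as $\operatorname{Re}u\to+\infty$, and $\Phi(u)\sim e^{-u^2/2}/(-u\sqrt{2\pi})$ as $\operatorname{Re}u\to-\infty$. This strip therefore contains finitely many zeros, none of them real, and a thinner strip contains none. In the thinner strip $\ell$ is bounded on the right, and $\ell(u)+u^2/2+\log(-u)$ is bounded on the far left. Cauchy's estimates give the derivative bounds.

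Since $\Phi(-u)=1-\Phi(u)$, if $\Phi$ omitted $0$ it would also omit $1$. Picard's theorem excludes this. ∎

**Lemma 2.** *For every real $b$, even $n\ge2$ and $\Omega>0$, there is a real polynomial $p_b$ of degree at most $n+4$ such that, for all real $v$,*
$$0\le\ell(b+v)-p_b(v)\le C(1+v^4)\Big(e^{-\tau\Omega}+\frac{(\Omega v)^n}{n!}\Big).$$
*The constant is absolute.*

*Proof.* Set
$$f(v)=\frac{\ell(b+v)-\ell(b)-\ell'(b)v}{(v^2+4\tau^2)^2}.$$
By Lemma 1, $|f(v)|\le C/(1+|v|^2)$ in the strip, uniformly in $b$. Shifting the contour gives $f(v)=\int\hat f(\xi)e^{i\xi v}d\xi$ with $|\hat f(\xi)|\le Ce^{-\tau|\xi|}$.

Discard the frequencies $|\xi|>\Omega$, replace $e^{i\xi v}$ by its Taylor polynomial of degree $n-1$, and take the real part. The resulting polynomial $q$ satisfies
$$|f(v)-q(v)|\le r(v):=C\big(e^{-\tau\Omega}+(\Omega v)^n/n!\big).$$
Since $r$ is a polynomial, we can take $p_b=\ell(b)+\ell'(b)v+(v^2+4\tau^2)^2(q-r)$. ∎

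The opposite estimate concerns the log-odds $\Gamma(u)=\ell(u)-\ell(-u)$. By Lemma 1, $|\Gamma(u)|\le C(1+u^2)$ and $|\Gamma'(u)|\le C(1+|u|)$ on $\mathbb R$.

**Lemma 3.** *For each $\beta>0$ there is $C_\beta>0$ with the following property. For every integer $L\ge1$, some real function $m$ satisfies*
$$|m(u)|\le e^{-\beta u^2},\qquad \int m(u)u^j\,du=0\quad(0\le j<L),\qquad \int m\,\Gamma\,du\ge e^{-C_\beta\sqrt L}.$$

*Proof.* By $L^1$–$L^\infty$ duality, the largest possible value of $\int m\Gamma$ is
$$E=\min_{\deg p<L}\int|\Gamma-p|\,e^{-\beta u^2}du.$$
Let $p$ attain the minimum. Then $\int|p|e^{-\beta u^2}du\le C$.

Put $t=\sqrt{2\beta}\,u$ and expand $p$ in the Hermite polynomials $\mathsf H_n(t)$, orthonormal for $e^{-t^2}dt$. The classical bound $|\mathsf H_n(t)|\le e^{t^2/2}$ on $\mathbb R$ [19] shows that all the coefficients are bounded by $C$. Together with $\mathsf H_n'=\sqrt{2n}\,\mathsf H_{n-1}$, it also gives $|\mathsf H_n^{(j)}(0)|\le(2n)^{j/2}$. Hence $|\mathsf H_n(t)|\le e^{\sqrt{2n}|t|}$ for complex $t$.

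Write $f=\Gamma-p$. We can now choose $K=e^{C\sqrt L}$ so that $|p'|\le K$ on the disc $|u|\le|u_*|+2$, and $|f'|,|f''|\le K$ on $[-1,1]$.

Let $a=\max_{[-1,1]}|f'|$. On some subinterval of length $a/(2K)$ we have $|f'|\ge a/2$. Thus
$$\frac{a^3}{32K^2}\le\int_{-1}^1|f|\le CE.$$

The function
$$\Psi=\Phi'-p'\,\Phi(1-\Phi)$$
is entire, and equals $\Phi(1-\Phi)f'$ on the real line. It is bounded by $C(EK^2)^{1/3}$ on $[-1,1]$ and by $CK$ on the disc. The two-constants theorem, applied to the disc slit along $[-1,1]$, gives
$$|\Psi(u_*)|\le\big(C(EK^2)^{1/3}\big)^{w}(CK)^{1-w}.$$
Here $w>0$ is the harmonic measure of the slit seen from $u_*$. But $\Psi(u_*)=\Phi'(u_*)\neq0$, whatever $p$ is. Therefore $E\ge e^{-C_\beta\sqrt L}$. ∎

### A potential below the normalized one: proof of Theorem 1

Write $(2\omega_i(D)-1)u_i(D)=b_i+v_i$, where $b_i$ is obtained by replacing each input in (2) by its mean. Then $b_i$ depends only on the $D+1$ spikes of neuron $i$. When those spikes are fixed, $v_i$ is affine in the others. By (3), $\|v_i\|_{L^q(\mu)}\le\sigma_1\sqrt q$ for $q\ge1$, with $\sigma_1$ depending only on $D,M,\sigma$.

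Define $H=\sum_ip_{b_i}(v_i)$. Expanding over the possible spike words of neuron $i$ shows that $H$ has degree at most $n+D+5$. Since $H\le\phi$ everywhere, $\mathcal P[H]\le0$, and (1) gives
$$\Delta(H)\le\mu[\phi-H].$$

Choose $\Omega=\sqrt n/(10\sigma_1)$. By Cauchy–Schwarz and $n!\ge(n/e)^n$,
$$\mu\Big[(1+v_i^4)\frac{(\Omega v_i)^n}{n!}\Big]\le C\Big(\frac{e\sqrt2}{10}\Big)^n.$$
Lemma 2 then yields $\Delta(H)\le CNe^{-c\sqrt n}$. Take the largest even $n\le k-D-5$. If $k<D+7$, take instead $H=0$, for which $\Delta(H)\le N\log2$. ∎

### Raising the entropy at fixed constraints: proof of Theorem 2

We may assume $R\ge D+1$ and $k\ge6$. Put $g=M+3\delta$. An $n_1\times n_2$ standard Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+t$, except with probability $e^{-t^2/2}$ [20]. So $\|W\|\le g$ with probability at least $1-e^{-N}$. On this event, every spike configuration satisfies
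$$\sum_iu_i(n)^2\le C_0N. \tag{5}$$

We first work in the *window* of times $-R,\dots,D+R$, whose stationary law is denoted $\bar\mu$. The times $0,\dots,D$ form its *interior*. The two remaining blocks of length $R$ form its *boundary*.

A *cell* $Q$ is obtained by fixing all the spikes in the window except
$$x_j=2\omega_j(0)-1\quad(j\in A\subset I_1),\qquad y_i=2\omega_i(D)-1\quad(i\in B\subset I_2).$$
Its uniform measure is $\lambda_Q$. The cell is *$\rho$-large* if $|A|,|B|\ge\rho N$ and every neuron of $B$ is silent at times $0,\dots,D-1$.

#### Step 1. Decomposition into cells

**Lemma 4.** *There is a constant $\rho_0>0$ such that, if $\|W\|\le g$ and $N$ is large, then $\bar\mu=\sum_Qw_Q\lambda_Q$ is a mixture in which the $\rho_0$-large cells have total weight at least $\rho_0$.*

*Proof.* We realize part of the firing noise as noise on the presynaptic spikes. Let $r_0=1/(gM\sqrt{2D})$. For $0\le n\le D+R$ and $1\le s\le D$, take independent standard Gaussian vectors $\xi^{n,s},\hat\xi^{n,s}$ and set
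$$\tilde\omega^{n,s}=\omega(n-s)+r_0\xi^{n,s},\qquad \tilde z^{n,s}=W\tilde\omega^{n,s}+r_0(g^2I-WW^{\mathsf T})^{1/2}\hat\xi^{n,s}.$$
The vector $\tilde z^{n,s}-z(n-s)$ has independent centered normal entries of variance $r_0^2g^2$. Let neuron $i$ fire at time $n$ with probability
$$\Phi\left(\frac{a_i(h)+\sum_s\kappa_s(h)\tilde z_i^{n,s}}{\sqrt{1-r_0^2g^2\sum_s\kappa_s(h)^2}}\right).$$
The expression under the root is at least $1/2$. Integrating out the Gaussian vectors gives back the original transition probabilities.

Call $\omega_j(0)$, $j\in I_1$, and $\omega_i(D)$, $i\in I_2$, the *designated* bits. There is one for each neuron. Condition on all other spikes and on all $\tilde\omega,\hat\xi$, which also fixes $\tilde z$. Every factor of the joint density contains at most one designated bit, so these bits are conditionally independent.

Put $Y_i=\max_{n,s}(|\tilde\omega_i^{n,s}|+|\tilde z_i^{n,s}|)$. If $Y_i\le Y$, the designated bit of neuron $i$ takes each value with conditional probability at least some $c(Y)>0$. Also $\mathbb E\sum_iY_i^2\le CN$.

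Next we count silent neurons. Let $p_tN$ be the expected number of neurons of $I_2$ that are silent at times $0,\dots,t-1$, so $p_0\ge1/2$. By (5), at most $p_tN/2$ drives exceed $\sqrt{2C_0/p_t}$. Hence
$$p_{t+1}\ge\tfrac12\,p_t\,\Phi\big(-\sqrt{2C_0/p_t}\big).$$
It follows that $p_D\ge p$ for a constant $p\in(0,1/2]$. With probability at least $p/2$, there are then at least $pN/2$ such silent neurons.

Choose the constant $Y$ so that $\#\{i:Y_i>Y\}>pN/4$ has probability at most $p/4$. With probability at least $p/4$, the bound $Y_i\le Y$ then holds for at least $pN/4$ silent neurons of $I_2$ and at least $N/4$ neurons of $I_1$. This event is determined by the conditioning.

On this event, write each of those bits as a mixture of a fair coin, with weight $2c(Y)$, and of constants. Write all the other bits as mixtures of constants. The choices are independent, so with probability at least $1/2$ both groups contain at least $c(Y)pN/4$ fair coins. Off the event, use constants for all the bits. ∎

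Steps 2 to 4 prove the following statement.

**Lemma 5.** *Fix $\rho\in(0,1]$. Let $N$ be large, let $6\le k\le c\log^2N$, and let $\mathcal F$ be as in Theorem 2(a). With probability at least $1-2e^{-N}$, we have $\|W\|\le g$ and, for all admissible stimuli, every $\rho$-large cell $Q$ carries a probability $\nu_Q$ with two properties.*

*(i) It gives the same average as $\lambda_Q$ to every polynomial of degree at most $k$ in the free bits, and to every translate of an element of $\mathcal F$ lying in the window.*

*(ii) It satisfies*
$$\lambda_Q[\log\bar\mu]-\nu_Q[\log\bar\mu]-\mathrm{KL}(\nu_Q\|\lambda_Q)\ge Ne^{-C\sqrt k}.$$

#### Step 2. A perturbation that the constraints cannot detect

Let $\kappa=\kappa_D(0)/2$. On a $\rho$-large cell, each $i\in B$ has drive
$$u_i:=u_i(D)=b_i+\kappa\sum_{j\in A}W_{ij}x_j,\qquad b_i=\lambda_Q[u_i].$$
By (5), at least $\rho N/2$ members of $B$ have $|b_i|\le\Lambda:=\sqrt{2C_0/\rho}$.

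Take $m$ from Lemma 3 with
$$\beta=\frac1{\kappa^2\delta^2\rho},\qquad L=16(k+2),\qquad\text{and put }\eta=e^{-C_\beta\sqrt L}.$$
We choose the constant in $k\le c\log^2N$ so that $\eta\ge N^{-\rho/32}$. Let $c_1,c_2\in(0,1)$ be small constants, fixed in Step 4, and put $\theta=c_2\eta$.

The cells that occur in Lemma 4 and the offsets $b_i$ depend on $G$. We therefore treat every possibility separately. A *datum* consists of:

- a $\rho$-large cell $Q$;
- a subset $B'\subset B$ with $|B'|\ge\rho N/2$;
- numbers $\bar b_i\in c_1\eta\,\mathbb Z\cap[-\Lambda-1,\Lambda+1]$ for $i\in B'$.

Fix a datum. We seek a measure of the form
$$\nu_Q=\lambda_Q\prod_{i\in B}\big(1-\theta y_i\psi_i(x)\big),\qquad|\psi_i|\le1, \tag{6}$$
with $\psi_i=0$ outside $B'$. Any such measure is a probability under which $x$ is uniform. Below, $\mathbb E_x$ and $\mathbb E_y$ denote uniform averages.

We construct the $\psi_i$ in increasing order of $i$, with $\psi_i$ depending only on the rows of $G$ up to $i$. For large $N$, the functions in (i) span a space of dimension at most $d_0=N^{k+1}$ on $Q$. As $f$ ranges over this space, the functions
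$$x\longmapsto\mathbb E_y\Big[f(x,y)\,y_i\prod_{j\in B,\ j<i}\big(1-\theta y_j\psi_j(x)\big)\Big]$$
form a space $V_i$ of dimension at most $d_0$. If $\psi_i$ is orthogonal to $V_i$, inserting the $i$th factor of (6) changes none of the averages in (i). So (i) follows once $\psi_i\perp V_i$ for every $i$. Note that $V_i$ is independent of row $i$ of $G$.

For $i\in B'$, define
$$\zeta_i(x)=|A|^{-1/2}\sum_{j\in A}G_{ij}x_j,\qquad t_i(x)=\bar b_i+\kappa\sum_{j\in A}W^0_{ij}x_j,\qquad \bar u_i=t_i+\alpha\zeta_i,$$
where $\alpha=\kappa\delta\sqrt{|A|/N}$. Thus $\bar u_i$ is the drive with $b_i$ replaced by $\bar b_i$. By Chebyshev's inequality, there is a constant $\Lambda_1$ such that $|t_i|\le\Lambda_1$ for at least three quarters of the values of $x$.

Choose an Auerbach basis $(f_a)$ of $V_i$ for the $L^1$ norm. This means that $\mathbb E_x|f_a|=1$ and that each coordinate of any $f\in V_i$ has modulus at most $\mathbb E_x|f|$. The set
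$$O_i=\Big\{x:\ |t_i(x)|\le\Lambda_1,\ \ \sum_a|f_a(x)|\le4d_0\Big\}$$
has measure at least $1/2$. Our first candidate is
$$\psi_i^0(x)=\tfrac12e^{-\beta\Lambda_1^2}\,\mathbf 1_{O_i}(x)\,m(\bar u_i(x))\,e^{\zeta_i(x)^2/2}.$$
Since $\zeta_i^2/2\le\beta(\bar u_i^2+t_i^2)$, we have $|\psi_i^0|\le1/2$. Put
$$\Xi_i=\sum_a\big|\mathbb E_x[\psi_i^0f_a]\big|,\qquad X_i=\mathbb E_x\big[\psi_i^0\,\Gamma(\bar u_i)\big].$$
Call row $i$ *successful* if $\Xi_i\le1/N$ and $X_i\ge c_3\eta$, where $c_3$ is fixed in Step 3.

For a successful row, the functional $f\mapsto\mathbb E_x[\psi_i^0f]$ has norm at most $1/N$ on $(V_i,L^1)$. By Hahn–Banach it is represented by a function $\chi_i$ with $|\chi_i|\le1/N$. We set $\psi_i=\psi_i^0-\chi_i$. For any other row we set $\psi_i=0$.

In both cases $|\psi_i|\le1$ and $\psi_i\perp V_i$, which proves (i). All these choices are finite-dimensional and can be made measurably.

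#### Step 3. Many rows succeed, for every datum

Condition on the earlier rows, and write $\mathbb E_G$ for the average over row $i$. The variables $\zeta_i(x)$ and $\zeta_i(x')$ are standard normal with correlation $q=x\cdot x'/|A|$.

We use the following consequence of the Hermite expansion. If $F,F'$ are square integrable and orthogonal, under the Gaussian measure, to all polynomials of degree less than $r$, then
$$\big|\mathbb E_G[F(\zeta_i(x))F'(\zeta_i(x'))]\big|\le|q|^r\,\|F\|_2\|F'\|_2. \tag{7}$$

For fixed $x$, the factor $e^{\zeta_i^2/2}$ in $\psi_i^0$ cancels the Gaussian density. The vanishing moments of $m$ therefore make $\psi_i^0(x)$, as a function of $\zeta_i(x)$, orthogonal to all degrees below $L$. By (7), the definition of $O_i$ and Khintchine's inequality,
$$\mathbb E_G\big(\mathbb E_x[\psi_i^0f_a]\big)^2\le(4d_0)^2\,\mathbb E_{x,x'}|q|^L\le(4d_0)^2(L/|A|)^{L/2}.$$
For large $N$ we have $L/|A|\le N^{-1/2}$. Hence
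$$\mathbb E_G\,\Xi_i\le4d_0^2N^{-L/8}=4N^{-2}.$$

The same cancellation gives
$$\mathbb E_GX_i=\frac{e^{-\beta\Lambda_1^2}\,\mathbb E_x[\mathbf 1_{O_i}]}{2\sqrt{2\pi}\,|\alpha|}\int m\,\Gamma\,du\ \ge\ 2c_3\eta.$$
This defines $c_3>0$, independently of $c_1$ and $c_2$.

We also have $|\psi_i^0\,\Gamma(\bar u_i)|\le C(1+\zeta_i^2)$. Applying (7) with $r=1$ to the centered functions gives
$$\operatorname{Var}_GX_i\le C\,\mathbb E_{x,x'}|q|\le CN^{-1/2}.$$
So, given the earlier rows, row $i$ fails with probability at most
$$4/N+CN^{-1/2}\eta^{-2}\le N^{-1/4}.$$

The probability of at least $\rho N/4$ failures in $B'$ is therefore at most $2^NN^{-\rho N/16}$. The window has bounded length, so the number of data is at most $(C/\eta)^N\le(CN^{\rho/32})^N$. By a union bound, with probability at least $1-e^{-N}$, every datum has at least $\rho N/4$ successful rows.

#### Step 4. The entropy gain

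Work on this event and on $\|W\|\le g$. Given the stimuli and a $\rho$-large cell, choose $B'=\{i\in B:|b_i|\le\Lambda\}$, and round $b_i$ so that $|\bar b_i-b_i|\le c_1\eta$.

Since $\mathbb E_xu_i^2\le C$ on $B'$, every successful row satisfies
$$\mathbb E_x[\psi_i\Gamma(u_i)]\ge c_3\eta-C/N-Cc_1\eta\ge c_3\eta/2, \tag{8}$$
provided $c_1$ is small and $N$ is large.

Now $\log\bar\mu$ is a function of the fixed left boundary plus the terms $\ell((2\omega_i(n)-1)u_i(n))$ for $0\le n\le D+R$. We compare their averages under $\lambda_Q$ and $\nu_Q$.

**Times $n<D$.** These terms depend only on $x$, so their averages agree.

**Time $n=D$.** The terms with $i\notin B$ also depend only on $x$. For $i\in B$,
$$\ell(y_iu_i)=\tfrac12\big(\ell(u_i)+\ell(-u_i)\big)+\tfrac12y_i\Gamma(u_i).$$
By (6) and (8), these terms contribute at least $c_3\rho\,\theta\eta N/16$ to $\lambda_Q[\log\bar\mu]-\nu_Q[\log\bar\mu]$.

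**Times $n>D$.** These terms do not depend on $x$, because the memory has depth $D$. We show that each average changes by at most $C\theta^2$. Once $y_i$ is fixed (if $i\in B$), the term of neuron $i$ has the form
$$\ell\Big(b+\kappa'\sum_{j\in B}W_{ij}y_j\Big),\qquad|\kappa'|\le M.$$

Under $\nu_Q$, the vector $y$ can be generated as follows. Given $x$, draw independent signs $s_j$ with means $-\psi_j(x)$. Independently, place each $j\in B$ in a set $U$ with probability $\theta$. Put $y_j=s_j$ on $U$, and use fresh fair signs elsewhere. The same procedure with uniform $s$ gives the law of $y$ under $\lambda_Q$. By (i) and $k\ge6$, any six of the $s_j$ are independent and uniform.

Let $j_*$ maximize $|W_{ij}|$ over $U$; there is nothing to compare if $U$ is empty. Condition on $U$, on the signs outside $U$, on $y_{j_*}$, and on $y_i$ if it is free. These variables have the same law in the two procedures. The remaining sum
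$$Z=\sum_{j\in U\setminus\{i,j_*\}}W_{ij}y_j$$
has the same first four conditional moments in both. By Taylor's formula and the bound on $\ell^{(4)}$, the two conditional averages differ by at most
$$C\Big(\sum_{j\in U\setminus\{j_*\}}W_{ij}^2\Big)^2\le C\sum_{\substack{j,l\in U\\ j\ne l}}W_{ij}^2W_{il}^2 .$$
Here we used $W_{ij}^4\le W_{ij}^2W_{ij_*}^2$. The average of the right side over $U$ is at most $C\theta^2g^4$.

Finally, (6) gives $\mathrm{KL}(\nu_Q\|\lambda_Q)\le\theta^2N$. The left side of (ii) is thus at least
$$N\big(c_3\rho\,\theta\eta/16-C\theta^2\big),$$
with $C$ independent of $c_2$. For small $c_2$ this is at least $c\eta^2N\ge Ne^{-C\sqrt k}$. Lemma 5 is proved. ∎

#### Step 5. From one window to the spike train

Apply Lemma 5 with $\rho=\rho_0$. Put $\nu_Q=\lambda_Q$ on the cells that are not large, and let $\bar\nu=\sum_Qw_Q\nu_Q$. The Shannon entropy $S$ satisfies
$$S(\bar\nu)-S(\bar\mu)=\bar\mu[\log\bar\mu]-\bar\nu[\log\bar\mu]-\mathrm{KL}(\bar\nu\|\bar\mu).$$
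Joint convexity of the divergence, with Lemmas 4 and 5, gives
$$S(\bar\nu)-S(\bar\mu)\ge\rho_0Ne^{-C\sqrt k}. \tag{9}$$

The boundary is fixed in every cell. So $\bar\nu$ and $\bar\mu$ have the same boundary law. Given the boundary, they also have the same averages for all monomials of degree at most $k$ and all translates of $\mathcal F$ in the window.

Now alternate $n+1$ boundary blocks with $n$ interiors, for a total duration $T=n(R+D+1)+R$. Draw all the boundary blocks from $\mu$. Fill the interiors independently, using $\bar\nu$ conditioned on the two adjacent blocks, and call the resulting law $\nu_T$. By the Markov property, the same construction with $\bar\mu$ gives the true law $\mu_T$. Therefore
$$S(\nu_T)-S(\mu_T)=n\big(S(\bar\nu)-S(\bar\mu)\big).$$

An observable of range $R$ meets at most one interior, and then lies in the corresponding window. A monomial of degree at most $k$, whatever its range, factorizes over the interiors once the boundaries are given. Both kinds of observable thus keep their averages. For $H\in\operatorname{span}\mathcal F+\mathcal E_k$, the Gibbs inequality gives
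$$\log\sum e^{H_T}\ \ge\ S(\nu_T)+\nu_T[H_T]\ =\ S(\mu_T)+\mu_T[H_T]+n\big(S(\bar\nu)-S(\bar\mu)\big).$$
Divide by $T$, let $n\to\infty$ and use (9). This proves part (a).

#### Step 6. Monomials selected after seeing the synapses

Take $k=\lceil3\log(12Rd)\rceil$. Use the event of Lemma 5 with $\mathcal F$ empty and $\rho=\rho_0/4$. This event does not involve the selected monomials.

Given any $d$ monomials of range $R$, consider their translates in the window. There are at most $3Rd$ of them. Refine each $\rho_0$-large cell at random: each free bit independently stays free with probability $1/2$, and is fixed to $0$ or to $1$ with probability $1/4$ each. The average of the refined uniform measures is $\lambda_Q$.

Suppose a monomial contains $r$ free bits before refinement and $r'$ afterwards. Then
$$\mathbb E\big[(3/2)^{r'}\,\mathbf 1\{\text{none of the $r$ bits is fixed to }0\}\big]=\big(\tfrac14+\tfrac12\cdot\tfrac32\big)^r=1.$$
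So its restriction has degree greater than $k$ with probability at most $(2/3)^k\le1/(12Rd)$.

Hence, for large $N$ and with probability at least $1/2$, the refined cell is $(\rho_0/4)$-large and every translate has degree at most $k$ on it. Perturb only these cells. Property (i) preserves the averages of all the translates, and the argument of Step 5 applies. Since $k\le C\log d$, part (b) follows. ∎

## IV. LEAKY INTEGRATE AND FIRE NETWORKS

### The firing probabilities

Consider the discrete time model with leak $\gamma\in[0,1)$, threshold $V_{\rm th}$, constant stimuli $\mathcal I_i$ and noise amplitude $\sigma_B>0$. We take it in the finite-memory form used in [1], which comes from [11].

Let $n_h\in\{1,\dots,D\}$ be the time since the last spike in the history $h$, with $n_h=D$ if there is none. Put $\sigma_h^2=\sigma_B^2(1-\gamma^{2n_h})/(1-\gamma^2)$. The model is (2) with
$$a_i(h)=\frac1{\sigma_h}\Big(\mathcal I_i\,\frac{1-\gamma^{n_h}}{1-\gamma}-V_{\rm th}\Big),\qquad \kappa_s(h)=\frac{\gamma^{s-1}}{\sigma_h}\,\mathbf 1\{s\le n_h\}.$$
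For $\gamma=0$ we take $D=1$, and no truncation is involved. With bounded stimuli, the standing assumptions of Section II hold.

### Fluctuations of the inputs

**Proposition 1.** *If $\gamma=0$ and $\|W\|\le\sigma_B/2$, then (3) holds with $\sigma=\sigma_B$, for all stimuli.*

*Proof.* We follow the contraction method of [21]. Put $\hat W=W/\sigma_B$. With independent standard Gaussian vectors $\xi(n),\hat\xi(n)$, let
$$\tilde\omega(n)=\omega(n)+\xi(n),\qquad v(n)=\hat W\tilde\omega(n)+\big(\tfrac14I-\hat W\hat W^{\mathsf T}\big)^{1/2}\hat\xi(n).$$
As in Lemma 4, the network is recovered if neuron $i$ fires at time $n+1$ with probability $p_i=\Phi(2(a_i+v_i(n))/\sqrt3)$. Then $\tilde\omega$ is a Markov chain. Given $v(n)=v$, its next state has law
$$\pi^v=\bigotimes_i\pi_{p_i},\qquad\pi_p=(1-p)\mathcal N(0,1)+p\,\mathcal N(1,1).$$

The density of $\pi_p$ satisfies $(-\log\pi_p)''\ge3/4$. The concentration and transport inequalities for uniformly log-concave measures [22] give
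$$\pi^v[e^F]\le e^{\pi^v[F]+\frac23\operatorname{Lip}(F)^2},\qquad \mathcal W_2(\pi^v,\pi^{v'})^2\le\tfrac83\,\mathrm{KL}(\pi^v\|\pi^{v'}),$$
where $F$ is Lipschitz and $\mathcal W_2$ is the quadratic Wasserstein distance.

Bounding the divergence by the $\chi^2$ divergence, and using convexity of $1/\pi_{p'}$ in $p'$, gives $\mathrm{KL}(\pi_p\|\pi_{p'})\le(e-1)(p-p')^2$. Consequently
$$\mathcal W_2(\pi^v,\pi^{v'})^2\le\frac{16(e-1)}{9\pi}\,|v-v'|^2\le|v-v'|^2 .$$

So $v\mapsto\pi^v[F]$ has Lipschitz constant at most $\operatorname{Lip}(F)$. Let $F_1(\tilde\omega(n))$ be the conditional mean of $F(\tilde\omega(n+1))$. Then $\operatorname{Lip}(F_1)\le\operatorname{Lip}(F)/2$, and Gaussian concentration in $\hat\xi(n)$ gives
$$\mathbb E\big[e^{F(\tilde\omega(n+1))}\mid\tilde\omega(n)\big]\le e^{F_1(\tilde\omega(n))+\operatorname{Lip}(F)^2}.$$
Iterating under the stationary law yields $\mathbb E\,e^{F-\mathbb EF}\le e^{\frac43\operatorname{Lip}(F)^2}$. Apply this to $F=t\sum_jW_{ij}\tilde\omega_j$, and remove $\xi$ by Jensen's inequality. ∎

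### Random recurrent synapses

**Corollary 1.** *Fix $\gamma,D,\sigma_B,V_{\rm th}$ and a bound on the stimuli. Let all the weights be independent $\mathcal N(0,J^2/N)$ variables, with any fixed $J>0$. For $1\le k\le c\log^2N$, with probability tending to one,*
$$\frac1N\inf_{H\in\mathcal E_k}\Delta(H)\ge e^{-C\sqrt k}.$$
*If $\gamma=0$ and $J<\sigma_B/4$, the left side is also at most $Ce^{-c\sqrt k}$, with probability tending to one.*

*Proof.* Condition on the entries outside $I_2\times I_1$. They form a matrix of bounded norm with probability tending to one, so Theorem 2 applies. For the second claim, use $\|W\|\le2J+o(1)$ in probability, Proposition 1 and Theorem 1. ∎

The total multi-information rate is at most $N\log2$. In these networks, a model of any fixed degree therefore misses a fraction of it that stays bounded away from zero as $N\to\infty$, however many time lags are included.

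## V. ANSWER TO QUESTION 3 AND CONCLUSION

Fix $D$, the kernels $\kappa_s$, the constants $M,\sigma>0$ and a range $R\ge D+1$. Consider the class of networks (2) with $|a_i|\le M$, $\|W\|\le M$ and $\sigma$-sub-Gaussian inputs. Let $\mathcal K(N,\varepsilon)$ be the least length of a list of observables of range $R$ whose span contains, for each network in the class, a potential with $\Delta(H)\le\varepsilon N$.

**Theorem 3.** *For every $a>0$ there are $c,C,\varepsilon_0>0$ such that, for large $N$ and $N^{-a}\le\varepsilon\le\varepsilon_0$,*
$$N^{\,c\log^2(1/\varepsilon)}\ \le\ \mathcal K(N,\varepsilon)\ \le\ N^{\,C\log^2(1/\varepsilon)} .$$
*The upper bound is achieved by monomials.*

*Proof.* For the upper bound, apply Theorem 1 with $k=\lceil C\log^2(1/\varepsilon)\rceil$. There are at most $(N(D+1))^k$ nonconstant monomials of range $D+1$ and degree at most $k$.

For the lower bound, take (4) with $W^0=0$ and $\delta=\min(M,\sigma)/3$. The neurons of $I_1$ receive no input, so they are independent, and they are the only presynaptic neurons. When $\|W\|\le3\delta$, Hoeffding's lemma places the network in the class.

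Let $k=\lfloor c'\log^2(1/\varepsilon)\rfloor$. For small $c'$ and $\varepsilon_0$, this $k$ is allowed in Theorem 2(a) and satisfies $e^{-C\sqrt k}>\varepsilon$. So every list of length at most $N^k$ fails on some network of the class. ∎

Taking $\varepsilon=1/N$, an error of one nat per bin for the whole population requires, and is achieved by, $\exp(\Theta(\log^3N))$ constraints.

For this class, the difference in dimension observed in [1] therefore shrinks greatly under approximation, but it does not disappear. At a fixed accuracy per neuron, a degree independent of $N$ is enough. The exponent of $N$ in the number of constraints must nevertheless grow as the accuracy improves. Population counts, random projections and all other predetermined observables of bounded range can improve that exponent by at most a constant factor.

Several questions remain open:

- The constants in the two exponents do not match. The constants of the lower bound also deteriorate as $\delta\to0$ or $D\to\infty$.
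- Theorem 2 holds at every coupling strength. We have not proved (3), however, for dense recurrent networks with weights of order $N^{-1/2}$ at strong coupling or with $\gamma>0$. The upper bound is conditional there.
- For monomials selected after seeing $W$, Theorem 2(b) shows that polynomially many miss at least $N^{1-o(1)}$ nats per bin. It does not give a fixed multiple of $N$.
- The lower bound uses Gaussian firing noise, and does not cover logistic neurons.
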